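\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathrm{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\er}[2]{\mathrm{er}(#1,#2)}
\newcommand{\mub}{\overline{\mu}}
\newcommand{\mopt}{m_{\mathrm{opt}}}
\newcommand{\mprop}{m_{\mathrm{prop}}}
\newcommand{\mmd}{m_{\mathrm{md}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimal disagreement learns moving targets optimally,\\ with the exact leading constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

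\begin{document}
\maketitle

\begin{abstract}
We study the prediction of a moving target from samples labeled by its past versions. The targets lie in a class of VC dimension $d$, and their average disagreement with the next target is at most $\mub$. Vertovec, Margellos and Prandini certified accuracy $4\mub+\eps$ for the minimal disagreement hypothesis. We show that the same hypothesis attains accuracy $2\mub+\eps$ with confidence $1-\delta$ from
\[
O\Big(\frac{\mub}{\eps^2}\ln\frac1\delta+\frac1\eps\Big(d\ln\frac1\eps+\ln\frac1\delta\Big)\Big)
\]
samples. In contrast with earlier bounds at this accuracy, the term of order $\eps^{-2}$ does not involve $d$. For every class with $d\ge3$ and every $\mub\in(0,1/4]$, the optimal sample size over all algorithms is $(4+o(1))\mub\eps^{-2}\ln(1/\delta)$ as $\eps,\delta\to0$, and minimal disagreement attains it. The factor $\ln(1/\eps)$ is unavoidable in general for hypotheses in the class. We remove it with a hypothesis outside the class, which determines the sample complexity up to universal constants.
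\end{abstract}

\section{Introduction}
Randomized methods for the analysis and design of uncertain systems replace a model of the uncertainty with a finite number of samples. Statistical learning theory tells how many samples make the outcome trustworthy \cite{Vidyasagar,Alamo}. Its basic guarantee is of the probably approximately correct (PAC) type: with confidence $1-\delta$, a hypothesis built from labeled samples disagrees with the unknown labeling function, or \emph{target}, on a set of probability at most $\eps$. The required sample size is governed by the Vapnik--Chervonenkis (VC) dimension $d$ of the class of targets.

When the system ages, every sample is labeled by a different target, and the function to be predicted is the next one. Let $\mu$ be the average disagreement between the past targets and the next target. Helmbold and Long \cite{HL} bounded the expected error of the hypothesis that disagrees with the fewest labels by a constant multiple of $\mu$ plus an estimation term. Long \cite{Long} obtained the optimal order of the tolerable drift per step, and Hanneke, Kanade and Yang \cite{HKY} adapted to unknown drift rates. Vertovec, Margellos and Prandini \cite[Theorem~2]{VMP} gave an explicit PAC certificate. If $0<\underline\mu\le\mu\le\mub<1/4$, then minimal disagreement has error at most $4\mub+\eps$ with confidence $1-\delta$ once
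\begin{equation}\label{eq:old}
m\ge\max\Big\{\frac{1}{2\underline\mu^2}\ln\frac2\delta,\ \frac{5(4\mub+\eps)}{\eps^2}\Big(\ln\frac8\delta+d\ln\frac{40(4\mub+\eps)}{\eps^2}\Big)\Big\}.
\end{equation}

Replacing $4\mub$ with $2\mub$ is not in itself new. The discrepancy bound of Mohri and Mu\~noz Medina \cite{MM} gives accuracy $2\mub+\eps$ from $O((d+\ln\frac1\delta)/\eps^2)$ samples. For identically distributed labeled data, the optimal agnostic learner of Mathiasen, Qian and Zhivotovskiy \cite{MQZ} and the triangle inequality give it from $O((\mub+\eps)(d+\ln\frac1\delta)/\eps^2)$ samples. All these sample sizes are at least of order $d\mub/\eps^2$. The floor $2\mub$ is unavoidable for $\{0,1\}$-valued hypotheses, by an argument of Bshouty, Eiron and Kushilevitz \cite{BEK}. Blanc \cite{Blanc} halves the corresponding floor under label noise by using randomized predictions, whose error is averaged over their coins. We keep the $\{0,1\}$-valued hypotheses of \cite{VMP}.

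In this paper we show that the product $d\mub/\eps^2$ is unnecessary. The closest precedent known to us concerns malicious noise. In that model, Cesa-Bianchi et al.\ \cite{CB} proved a lower bound whose quadratic term is free of $d$ and nearly matched it for particular classes, but showed that minimal disagreement does pay the product. Moving targets behave differently. After formulating the problem in Section~\ref{sec:problem}, we make the following contributions.
\begin{enumerate}
\item In Section~\ref{sec:main} we prove that every minimal disagreement hypothesis has error at most
\[
2\mu+2\sqrt{\frac{\mu\ln(2/\delta)}{m}}+\frac{20d\ln(2em/d)+24\ln(2/\delta)}{m}
\]
with confidence $1-\delta$. No lower bound on $\mu$ is needed. The new step is to compare the hypothesis with the average of the \emph{past} targets, which produces a negative quadratic term.
\item In Sections~\ref{sec:lower} and~\ref{sec:fixed} we show that each term of the resulting sample size is necessary in general for hypotheses in the class, and that no algorithm has a better leading constant as $\eps,\delta\to0$. At fixed $\delta$, minimal disagreement is asymptotically optimal within a factor $1/(1-2\mub)$.
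\item In Section~\ref{sec:improper} we construct a $\{0,1\}$-valued hypothesis, generally outside the class, whose sample size is of the optimal order $d/\eps+(\mub+\eps)\eps^{-2}\ln(1/\delta)$.
\end{enumerate}
Section~\ref{sec:num} evaluates the certificate on the parameters of the case study in \cite{VMP}, and Section~\ref{sec:conc} concludes.

\section{Learning moving targets}\label{sec:problem}
\subsection{Problem statement}
Let $x_1,\dots,x_m$ be independent samples from an unknown Borel probability measure $\Prb$ on $\X\subseteq\mathbb R^n$. Let $f_1,\dots,f_{m+1}:\X\to\{0,1\}$ be unknown targets, fixed before sampling. An algorithm receives the labeled multisample $\{(x_i,f_i(x_i))\}_{i=1}^m$ and returns a hypothesis $h_m:\X\to\{0,1\}$. We write $\er{f}{h}=\Prb\{x:f(x)\ne h(x)\}$ and
\[
\mu=\frac1m\sum_{i=1}^m\er{f_i}{f_{m+1}}.
\]
As is customary, all functions and suprema below are assumed to be measurable.

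\begin{assumption}\label{as:H}
The targets belong to a known class $\HH$ of VC dimension $d$, where $1\le d<\infty$.
\end{assumption}

\begin{assumption}\label{as:mu}
The average disagreement satisfies $\mu\le\mub$.
\end{assumption}

\begin{problem}[Tracking problem]\label{pr}
Given $\eps,\delta\in(0,1)$, find the least integer $m_0$ such that, for each $m\ge m_0$, some algorithm guarantees
\begin{equation}\label{eq:pac}
\Pr\{\er{f_{m+1}}{h_m}\le2\mub+\eps\}\ge1-\delta
\end{equation}
for all $\Prb$ and all targets satisfying Assumptions~\ref{as:H} and~\ref{as:mu}.
\end{problem}

Here $\Pr$ refers to the multisample and to any internal randomness of the algorithm. We denote the answer by $\mopt$. We denote it by $\mprop$ when the algorithm must be \emph{proper}, that is, when $h_m\in\HH$ is required as in \cite{VMP}.

\subsection{Mathematical preliminaries}
We write $\Prb[\phi]=\int\phi\,d\Prb$. The letters $c,C$ denote positive universal constants whose values may change between occurrences. We use the following standard facts \cite{BLM,DL,Vidyasagar}.

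\begin{proposition}\label{pr:std}
\textup{(a) (Bernstein)} If $Y_1,\dots,Y_m$ are independent, $|Y_i|\le b$ and $\sum_i\E Y_i^2\le v$, then $\sum_i(\E Y_i-Y_i)\le\sqrt{2vL}+\frac23bL$ with probability at least $1-e^{-L}$, for any $L>0$.

\textup{(b) (Sauer)} A class of VC dimension $d$ induces at most $(ek/d)^d$ labelings of $k\ge d$ points.

\textup{(c) (Dudley)} If $\emptyset\ne F\subseteq\{0,1\}^k$ has VC dimension at most $d$ and $\omega_1,\dots,\omega_k$ are independent uniform signs, then $\E\max_{f\in F}\sum_i\omega_if_i\le C\sqrt{dk}$.
\end{proposition}

\begin{proposition}\label{pr:mult}
Let $Y_1,\dots,Y_k\in[0,1]$ be adapted to a filtration, and let $p_t$ be the conditional mean of $Y_t$ given the past. For $\gamma\in(0,1]$ and $L>0$, each of the inequalities
\[
\sum_tY_t\le(1+\gamma)\sum_tp_t+\frac{2L}\gamma,\qquad
\sum_tp_t\le(1+\gamma)\sum_tY_t+\frac{2L}\gamma
\]
holds with probability at least $1-e^{-L}$. The first also holds with $p_t=\E Y_t$ when the $Y_t$ are drawn without replacement from a finite list of numbers in $[0,1]$.
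\end{proposition}

Indeed, $\exp(\theta\sum Y_t-(e^\theta-1)\sum p_t)$ has mean at most one. Apply Markov's inequality with $\theta=\pm\gamma$, and use $e^\gamma-1\le\gamma+\gamma^2$ and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$. The last claim holds because sampling without replacement does not increase the moment generating function of the sum \cite[Theorem~4]{Hoeffding}.

\section{Optimal finite sample certificates}
\subsection{Main result}\label{sec:main}
We analyze the same hypothesis as \cite{HL,VMP}.

\begin{definition}[Minimal disagreement]
Let $M_m=\argmin_{h\in\HH}\sum_{i=1}^m|h(x_i)-f_i(x_i)|$. Let $\mmd$ be the least $m_0$ with the following property. For every $m\ge m_0$, every $\Prb$ and all targets satisfying Assumptions~\ref{as:H} and~\ref{as:mu}, with probability at least $1-\delta$ all $h_m\in M_m$ satisfy $\er{f_{m+1}}{h_m}\le2\mub+\eps$.
\end{definition}

The objective takes finitely many values, so $M_m$ is non-empty and $\mopt\le\mprop\le\mmd$.

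\begin{theorem}\label{thm:main}
Consider Assumption~\ref{as:H}. Let $m\ge d$, $\delta\in(0,1)$ and $L=\ln(2/\delta)$. With probability at least $1-\delta$, every $h_m\in M_m$ satisfies
\begin{equation}\label{eq:main}
\er{f_{m+1}}{h_m}\le2\mu+2\sqrt{\frac{\mu L}{m}}+\frac{20d\ln(2em/d)+24L}{m}.
\end{equation}
Consequently, for all $\eps,\gamma\in(0,1)$,
\begin{equation}\label{eq:m0}
\mmd\le\left\lceil\frac1{1-\gamma}\Big(\frac{4\mub+48\eps}{\eps^2}\ln\frac2\delta+\frac{40d}{\eps}\ln\frac{80}{\gamma\eps}\Big)\right\rceil.
\end{equation}
\end{theorem}

\begin{proof}
Define the following non-random functions on $\X$, where $h\in\HH$:
\[
\xi_i=|f_i-f_{m+1}|,\quad s_i=1-2\xi_i,\quad \eta=\frac1m\sum_{i=1}^m\xi_i,\quad a_h=|h-f_{m+1}|,\quad u_h=a_h-2\eta.
\]
Then $\Prb[\eta]=\mu$, $\Prb[u_h]=\er{f_{m+1}}{h}-2\mu$, $|s_i|=1$ and $|u_h|\le2$. Put $V_h=\Prb[u_h^2]$.

Let $h\in M_m$. We have $|h-f_i|=\xi_i+a_hs_i$ and $|f_j-f_i|=\xi_i+\xi_js_i$. Each past target $f_j$ lies in $\HH$, so it disagrees with at least as many labels as $h$ does. Averaging this comparison over $j=1,\dots,m$ gives
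\begin{equation}\label{eq:basic}
\sum_{i=1}^m\big((a_h-\eta)s_i\big)(x_i)\le0.
\end{equation}
Since $a_h^2=a_h$, the identity $2(a_h-\eta)(1-2\eta)=u_h+u_h^2$ holds pointwise. As $\frac1m\sum_is_i=1-2\eta$, it follows that
\begin{equation}\label{eq:identity}
\frac2m\sum_{i=1}^m\Prb[(a_h-\eta)s_i]=\er{f_{m+1}}{h}-2\mu+V_h.
\end{equation}
Subtract $2/m$ times \eqref{eq:basic} from \eqref{eq:identity}, and split $a_h-\eta=\eta+u_h$. For every $h\in M_m$ this yields
\begin{equation}\label{eq:split}
\er{f_{m+1}}{h}-2\mu\le T+G-\tfrac15V_h,
\end{equation}
where
\begin{align*}
T&=\frac2m\sum_{i=1}^m\big(\Prb[\eta s_i]-(\eta s_i)(x_i)\big),\\
G&=\sup_{h'\in\HH}\Big\{\frac2m\sum_{i=1}^m\big(\Prb[u_{h'}s_i]-(u_{h'}s_i)(x_i)\big)-\tfrac45V_{h'}\Big\}.
\end{align*}
The variable $T$ does not involve the class, while the supremum $G$ carries a negative quadratic term. We bound each with failure probability $\delta/2$.

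\emph{Bound on $T$.} Let $\sigma^2=4\Prb[\eta^2]$. Proposition~\ref{pr:std}(a), with $b=2$ and $v=m\sigma^2$, gives $T\le\sigma\sqrt{2L/m}+4L/(3m)$ with probability at least $1-\delta/2$. For every $h$ we have $4\eta^2=2\eta(a_h-u_h)\le2\eta+2\eta|u_h|$. The Cauchy--Schwarz inequality then gives $\sigma^2\le2\mu+\sigma\sqrt{V_h}$, and hence
\begin{equation}\label{eq:sigma}
\sigma\le\sqrt{2\mu}+\sqrt{V_h}.
\end{equation}
Moreover, $\sqrt{2V_hL/m}\le V_h/5+5L/(2m)$. On the above event, therefore,
\begin{equation}\label{eq:T}
T-\tfrac15V_h\le2\sqrt{\mu L/m}+4L/m\qquad\text{for all }h\in\HH.
\end{equation}

\emph{Bound on $G$.} We use offset symmetrization, in the manner of \cite{LRS}. Let $\psi_{h,i}=2u_hs_i-\frac25u_h^2$. Then $|\psi_{h,i}|\le\frac{14}5|u_h|$ and
\[
mG=\sup_{h\in\HH}\sum_{i=1}^m\Big(\Prb[\psi_{h,i}]-\psi_{h,i}(x_i)-\tfrac25\big(\Prb[u_h^2]+u_h^2(x_i)\big)\Big).
\]
Let $(x_i')$ be an independent copy of $(x_i)$, and put
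\[
\Delta_{h,i}=\psi_{h,i}(x_i')-\psi_{h,i}(x_i),\qquad Q_{h,i}=u_h^2(x_i')+u_h^2(x_i).
\]
Exchanging $x_i$ with $x_i'$ preserves the joint law, reverses the sign of $\Delta_{h,i}$ and leaves $Q_{h,i}$ unchanged. Let $\omega_i$ be independent uniform signs and $\theta=1/20$. By Jensen's inequality,
\[
\E e^{\theta mG}\le\E\sup_{h\in\HH}\exp\Big(\theta\sum_{i=1}^m\big(\omega_i\Delta_{h,i}-\tfrac25Q_{h,i}\big)\Big).
\]
Condition on the $2m$ points. The exponent depends on $h$ only through its labeling of these points, so the supremum is at most a sum of $(2em/d)^d$ or fewer terms. Each term has conditional mean at most one, because $\cosh t\le e^{t^2/2}$ and
\[
\tfrac12\theta^2\Delta_{h,i}^2\le\theta^2\big(\tfrac{14}5\big)^2Q_{h,i}\le\tfrac25\theta Q_{h,i}.
\]
Markov's inequality gives, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:G}
G\le\frac{20}{m}\big(d\ln(2em/d)+L\big).
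\end{equation}
Combining \eqref{eq:split}, \eqref{eq:T} and \eqref{eq:G} proves \eqref{eq:main}.

\emph{Sample size.} We have $2\sqrt{\mub L/m}\le\eps/2+2\mub L/(\eps m)$. The right side of \eqref{eq:main} is thus at most $2\mub+\eps$ whenever
\[
m\ge\frac{4\mub+48\eps}{\eps^2}L+\frac{40d}\eps\ln\frac{2em}d.
\]
By $\ln(et)\le t$ with $t=\gamma\eps m/(40d)$, the last term is at most $\gamma m+\frac{40d}\eps\ln\frac{80}{\gamma\eps}$. This proves \eqref{eq:m0}.
\end{proof}

\begin{remark}[Constant target and inexact minimization]
At $\mub=0$, \eqref{eq:m0} has the classical order $(d\ln\frac1\eps+\ln\frac1\delta)/\eps$, whereas \eqref{eq:old} diverges as $\underline\mu\to0$. If $h_m\in\HH$ exceeds the minimal number of disagreements by at most $\rho m$, then the right side of \eqref{eq:basic} becomes $\rho m$, and \eqref{eq:main} holds with an additional term $2\rho$. A solver may therefore be stopped at a certified optimality gap.
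\end{remark}

\begin{remark}[Role of the past targets]\label{rem:past}
The proof uses $f_1,\dots,f_m\in\HH$ and never uses $f_{m+1}\in\HH$. The former condition is essential. For $\eps\le\mu\le1/8$, take a point $z$ of mass $\mu$, $d$ pairs of points with mass $(\mu+2\eps)/d$ per point, and one point carrying the remaining mass. Let $\HH$ consist of the zero function and the indicators of the sets made of $z$ and one point from each pair. Take $f_{m+1}=0$ and $f_1=\dots=f_m=\ind_{\{z\}}\notin\HH$. Every non-zero hypothesis has error $2\mu+2\eps$. One of them beats the zero function if $\sum_j\min\{N_j,N_j'\}-N_z<0$, where $N_j,N_j'$ count the samples in pair $j$ and $N_z$ those at $z$. For $m\ge d/\mu$ this variable has mean at most $2m\eps-c\sqrt{dm\mu}$, and its variance is at most $Cm\mu$ by the Efron--Stein inequality. For large $d$, minimal disagreement therefore fails with probability at least $1/2$ whenever $d/\mu\le m\le cd\mu/\eps^2$. Thus Theorem~\ref{thm:main} cannot be obtained by treating the drift as arbitrary label noise.
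\end{remark}

\subsection{Matching lower bounds}\label{sec:lower}
The next bounds apply to all algorithms, including those that know $\mub$, $\eps$ and $\delta$.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following hold for all $d\ge3$ and $\mub\in[0,1/4]$. Write $\Lambda=\ln(1/\delta)$.
\begin{enumerate}
\item[(i)] For every class of VC dimension $d$, $\mopt\ge(4-o(1))\mub\Lambda/\eps^2$ as $\eps/\mub\to0$ and $\delta\to0$, uniformly over the class and over $\mub>0$.
\item[(ii)] For every class of VC dimension $d$ and all $\eps,\delta\le c$, $\mopt\ge c\big((\mub+\eps)\Lambda/\eps^2+d/\eps\big)$.
\item[(iii)] For all $\eps,\delta\le c$, some class of VC dimension $d$ has $\mprop\ge c(d/\eps)\ln(1/\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the definition in Problem~\ref{pr}, it suffices each time to exhibit one $m$ of the stated size at which every algorithm fails. In (i) and (ii), let $z_0,\dots,z_{d-1}$ be shattered by $\HH$. We specify targets by their values on these points. Every target vanishes at $z_0$, which carries all the mass not otherwise assigned.

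\emph{Case (i).} Fix $\gamma\in(0,1)$ and set
\[
p=2\mub+(1+\gamma)\eps,\qquad\beta=\frac{(1+\gamma)^2\eps}p,\qquad y=\frac{mp\beta^2}{2(1-\beta)^2},
\]
where $m$ is the largest integer for which $y\le(1-\gamma)\Lambda$. In the limit considered, $\beta\to0$ and
\begin{equation}\label{eq:mlow}
m=(1+o(1))\frac{1-\gamma}{(1+\gamma)^4}\cdot\frac{4\mub\Lambda}{\eps^2},\qquad\frac{\beta m}\Lambda\to\infty.
\end{equation}
Give mass $p/2$ to each of $z_1,z_2$. For $v\in\{0,1\}^2$, let $f_{m+1}$ take the values $v$ on these points. Draw the past targets independently. With probability $\beta$ set $f_i=f_{m+1}$; otherwise reverse the value at one of $z_1,z_2$, chosen uniformly. If $K$ counts the unchanged targets, then $\mu=\frac p2(1-K/m)$, which is at most $\mub$ exactly when $K\ge\beta m/(1+\gamma)$. By the Chernoff bound and \eqref{eq:mlow}, this fails with probability at most $\exp(-\gamma^2\beta m/8)\le\delta$, eventually.

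Let $P_v$ be the resulting law of the data and the algorithm's randomness. Let $E_v$ be the event that $h_m$ differs from $v$ at both points, in which case its error is at least $p>2\mub+\eps$. An algorithm satisfying \eqref{eq:pac} must have $P_v(E_v)\le2\delta$ for all $v$.

Under $P_v$ the labeled samples are i.i.d., and a label at $z_1$ or $z_2$ agrees with $v$ with probability $(1+\beta)/2$. Let $Q$ be the law in which these labels are fair coins. The four events $E_v$ partition the sample space, so $Q(E_v)\ge1/4$ for some $v$. Under $Q$, the variable $\ell=\ln(dQ/dP_v)$ is a sum of $m$ i.i.d.\ terms. Each equals $-\ln(1+\beta)$ or $-\ln(1-\beta)$, with probability $p/2$ apiece, and is zero otherwise. Hence $\ell$ has mean at most $y$ and variance at most $2y$. Chebyshev's inequality gives $Q\{\ell>y+4\sqrt y\}\le1/8$, so that eventually
\[
P_v(E_v)\ge\tfrac18e^{-y-4\sqrt y}>2\delta.
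\]
Thus $\mopt>m$. Since $\gamma$ is arbitrary, \eqref{eq:mlow} proves (i).

\emph{Case (ii).} By (i), there is a universal $c_1\in(0,1)$ such that $\mopt\ge(\mub+\eps)\Lambda/\eps^2$ whenever $\eps\le c_1\mub$ and $\delta\le c_1$. If $\eps>c_1\mub$, give $z_1$ mass $p=2\mub+2\eps\le C\eps$, and use a constant target with a uniformly random value there. Every algorithm fails with probability at least $\frac12(1-p)^m$. This gives $\mopt\ge c\Lambda/\eps$, which is of order $(\mub+\eps)\Lambda/\eps^2$ in this range.

For the term $d/\eps$ we combine the constructions of \cite{BEK} and \cite{EHKV}. Let $m$ be even. Give $z_1$ mass $2\mub$, set $f_i(z_1)=i\bmod2$ for $i\le m$, and let $f_{m+1}(z_1)$ be an independent fair coin. Let the target be constant in time at all other points. Then $\mu=\mub$, and the hypothesis errs at $z_1$ with probability $1/2$, independently of its errors elsewhere. We call $z_1$ an \emph{alternating point}. Its presence already shows that the floor $2\mub$ cannot be lowered.

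Now give mass $8\eps/(d-2)$ and an independent fair label to each of $z_2,\dots,z_{d-1}$. For $m\le(d-2)/(16\eps)$, each is unseen with probability at least $1/2$. The error on these points has mean at least $2\eps$ and never exceeds $8\eps$, so it exceeds $\eps$ with probability at least $1/7$. The algorithm thus fails with probability at least $1/14$, and $\mopt\ge cd/\eps$.

\emph{Case (iii).} We add an alternating point to the coupon collector construction for proper learning \cite{DS,BHMZ}. Let $k=d-1$ and $N=\lfloor k/(8\eps)\rfloor$. The domain consists of an alternating point and a set $B$ of $N+k$ further points. The class contains all functions with exactly $k$ ones on $B$, and has VC dimension $d$. On $B$, all targets equal the indicator of a uniformly random $k$-subset $S$. The mass $1-2\mub\ge1/2$ is spread uniformly over $B\setminus S$.

For even $m\le\frac N2\ln\frac N{16k}$, the number of unseen points of $B\setminus S$ has mean at least $Ne^{-2m/N}\ge16k$. Its variance is at most its mean, since the indicators of being unseen are negatively correlated. It is therefore at least $8k$ with probability at least $3/4$. Given such data, $S$ is a uniform $k$-subset of the at least $9k$ unseen points of $B$. The $k$ ones of $h_m$ on $B$ then include at most $k/9$ points of $S$ on average, and fewer than $k/2$ with probability at least $7/9$. In that case the error on $B$ exceeds $k/(4N)\ge2\eps$. The failure probability is at least $\frac12\cdot\frac34\cdot\frac79>\frac14$, which proves (iii).
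\end{proof}

Taking $\gamma$ arbitrarily small in \eqref{eq:m0} and using Theorem~\ref{thm:lower}(i) gives the exact leading term.

\begin{corollary}\label{cor:sharp}
Fix any class with $3\le d<\infty$ and any $\mub\in(0,1/4]$. As $\eps,\delta\to0$, at any relative speed, each of $\mopt$, $\mprop$ and $\mmd$ equals
\[
(4+o(1))\,\frac{\mub}{\eps^2}\ln\frac1\delta.
\]
\end{corollary}

\subsection{Fixed confidence level}\label{sec:fixed}
The leading term remains free of $d$ when $\delta$ is held fixed. Let $\Phi$ be the standard normal distribution function and $\zeta_\delta=\Phi^{-1}(1-\delta)$.

\begin{theorem}\label{thm:fixed}
Fix a class with $2\le d<\infty$, $\mub\in(0,1/4]$ and $\delta\in(0,1/2)$. Then
\[
2\mub(1-2\mub)\zeta_\delta^2\le\liminf_{\eps\to0}\eps^2\mopt\le\limsup_{\eps\to0}\eps^2\mmd\le2\mub\zeta_\delta^2.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $\delta'\in(0,\delta)$ and use the notation of the proof of Theorem~\ref{thm:main}. The variable $\sqrt m\,T$ is a sum of independent centered terms bounded by $4/\sqrt m$, and its variance is at most $\sigma^2$. Apply the Berry--Esseen theorem if this variance is at least $m^{-1/2}$, and Chebyshev's inequality otherwise. In both cases,
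\[
\Pr\{\sqrt m\,T>\zeta_{\delta'}\sigma+m^{-1/8}\}\le\delta'+Cm^{-1/4}.
\]
Inequality \eqref{eq:G} with $L=\ln m$ fails with probability at most $1/m$. Now use \eqref{eq:split}, \eqref{eq:sigma} and $\zeta_{\delta'}\sqrt{V_h/m}\le V_h/5+5\zeta_{\delta'}^2/(4m)$. For all large $m$, with probability at least $1-\delta$, every $h\in M_m$ has error at most $2\mub+\zeta_{\delta'}\sqrt{2\mub/m}+o(m^{-1/2})$, uniformly over $\Prb$ and the targets. Letting $\delta'\uparrow\delta$ proves the claim.

\emph{Lower bound.} Fix $\gamma,t>0$, and let $m=\lfloor t/\eps^2\rfloor$, $p=2\mub+(1+\gamma)\eps$ and $k=\lfloor m\mub/p\rfloor<m/2$. Give mass $p$ to $z_1$ and the rest to $z_0$, as above. Let $f_{m+1}(z_1)$ be a fair coin, and reverse this value in a uniformly random set of $k$ past targets. Then $\mu\le\mub$, and an error at $z_1$ is a failure.

Suppose that $N$ samples fall at $z_1$. A given sequence of labels with $W$ reversed values has probability $(k)_W(m-k)_{N-W}/(m)_N$, where $(\cdot)_j$ denotes a falling factorial. For $W\le N/2$ this is at least the probability of the complementary sequence. The majority label is therefore the Bayes decision, and every algorithm fails with probability at least $\Pr\{\mathrm{Bin}(k,p)>\mathrm{Bin}(m-k,p)\}$, the two binomials being independent. By the central limit theorem, this tends to
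\[
1-\Phi\Big((1+\gamma)\sqrt{t/(2\mub(1-2\mub))}\Big).
\]
The limit exceeds $\delta$ whenever $(1+\gamma)^2t<2\mub(1-2\mub)\zeta_\delta^2$. Letting $\gamma\to0$ completes the proof.
\end{proof}

\section{Hypothesis construction without the logarithm}\label{sec:improper}
By Theorem~\ref{thm:lower}(iii), removing the factor $\ln(1/\eps)$ for all classes requires hypotheses outside $\HH$. We vote at points already seen, where the error is at most twice the drift on average. Elsewhere we learn a $[0,1]$-valued score whose error is about $3/2$ times the drift, which leaves room for rounding. Rounding a randomized predictor in the absence of heavy points appears in \cite{Blanc}. Here $\Prb$ is arbitrary, and the voting step must not incur a cost for each of its atoms.

The score comes from the following lemma, proved in Appendix~\ref{app:loo}. For a labeled list $S$, let $S^{-i}$ be the list with its $i$-th entry removed.

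\begin{lemma}\label{lem:loo}
There is a score $\varphi(x;S)\in[0,1]$, invariant under reordering of $S$, such that for every labeled list $S=((x_i,y_i))_{i=1}^t$ and every $f\in\HH$,
\[
\sum_{i=1}^t|\varphi(x_i;S^{-i})-f(x_i)|\le\frac32\sum_{i=1}^t|y_i-f(x_i)|+Cd.
\]
\end{lemma}

Let $\kappa\in(0,1/100]$ be the universal constant of Lemma~\ref{lem:atom} below, and let $q=1/(3+\kappa)$. The hypothesis is built in four steps.

\emph{1. Splitting.} Assign each index independently to $I_1,I_2,I_3,I_4$, with probabilities $q,q,\kappa q,q$. The samples in $I_4$ are used only in the analysis.

\emph{2. Voting.} Let $U=\{x_i:i\in I_1\}$. For $x\in U$, let $h_m(x)$ be the majority label of the $I_1$-samples at $x$, with ties resolved to $0$. If $x\notin U$ is the location of an $I_3$-sample, let $h_m(x)$ be the label of the first such sample.

\emph{3. Scoring.} Put the $k=|I_2|$ samples of $I_2$ in uniformly random order. Let $S_t$ list those among the first $t$ that lie outside $U$. Set $g=0$ if $k=0$, and otherwise
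\[
g(x)=\frac2{k(k+1)}\sum_{t=1}^kt\,\varphi(x;S_{t-1}).
\]

\emph{4. Rounding.} Draw $\tau_0,\dots,\tau_m$ independently and uniformly from $[0,1]$. Let $j(x)$ be the number of $I_3$-samples that strictly precede $x$ in the lexicographic order of $\mathbb R^n$. At all points not covered by Step~2, set $h_m(x)=\ind\{g(x)>\tau_{j(x)}\}$.

All randomness is drawn during training, so the output is a fixed $\{0,1\}$-valued function. The construction uses none of $\mub,\eps,\delta$.

\begin{theorem}\label{thm:improper}
Suppose that $f_{m+1}\in\HH$; the past targets may be arbitrary $\{0,1\}$-valued functions. For all $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the hypothesis above satisfies
\[
\er{f_{m+1}}{h_m}\le2\mu+C\Big(\sqrt{\frac{\mu\ln(2/\delta)}m}+\frac{d+\ln(2/\delta)}m\Big).
\]
Hence, for every class with $d\ge3$, all $\mub\le1/4$ and all $\eps,\delta\le c$,
\[
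\mopt=\Theta\Big(\frac d\eps+\frac{\mub+\eps}{\eps^2}\ln\frac1\delta\Big).
\]
\end{theorem}

To analyze Step~2, call a sample \emph{outdated} if $f_i(x_i)\ne f_{m+1}(x_i)$. Fix the multisample and a point $z$ occurring in it. For $j=1,\dots,4$, let $N_j$ count the $I_j$-samples at $z$, let $W_j$ count the outdated ones among them, and put $D_j=N_j-2W_j$. Define
\begin{equation}\label{eq:Z}
Z_z=\begin{cases}N_4\ind\{D_1\le0\}-2W_4,&N_1\ge1,\\ N_4\ind\{W_3\ge1\}-\frac14W_4,&N_1=0.\end{cases}
\end{equation}
The next lemma is proved in Appendix~\ref{app:atom}.

\begin{lemma}\label{lem:atom}
There is a universal $\kappa\in(0,1/100]$ with the following property. If $w$ samples at $z$ are outdated, then $\E e^{\lambda Z_z}\le e^{C\lambda^2w}$ for all $\lambda\in(0,2^{-10}]$, where the expectation is over Step~1.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:improper}]
Write $f=f_{m+1}$, $L=\ln(14/\delta)$ and $\gamma=1/100$. We discard fourteen events, each of probability at most $e^{-L}$. The notation $A\preceq A'$ means that $A\le(1+\gamma)A'+C(d+L)$ outside one such event. Let $B_j$ count the outdated $I_j$-samples outside $U$, and let $\Gamma=\Prb[\ind_{U^c}|g-f|]\le1$.

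\emph{Error of the score.} We use the forward and backward martingale argument of \cite{ACSZ}. Condition on the split and assume $k\ge1$. Let $x_{(t)}$ be the $t$-th point in the order of Step~3, and put
\[
Y_t=\frac tk\,\ind\{x_{(t)}\notin U\}\,|\varphi(x_{(t)};S_{t-1})-f(x_{(t)})|.
\]
Given the order, the $I_1$-samples and the earlier points, $x_{(t)}$ has law $\Prb$. Since $|a-f(x)|$ is affine in $a\in[0,1]$, the corresponding conditional means sum to $\frac{k+1}2\Gamma$. Proposition~\ref{pr:mult} gives $\frac{k+1}2\Gamma\preceq\sum_tY_t$.

Next fix the multisample and reveal the order backward. Given the positions after $t$, the sample at position $t$ is uniform among the $t$ that remain. Once revealed it determines $Y_t$, by the symmetry of $\varphi$. By Lemma~\ref{lem:loo}, the conditional mean of $Y_t$ is at most $(\frac32b_t+Cd)/k$, where $b_t$ counts the outdated samples in $S_t$. Hence $\sum_tY_t\preceq\frac3{2k}\sum_tb_t$.

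Finally, $\frac1k\sum_tb_t$ is a sum of $B_2$ draws without replacement from $\{1/k,2/k,\dots,1\}$, so $\frac1k\sum_tb_t\preceq\frac{k+1}{2k}B_2$. Outside three events we obtain
\begin{equation}\label{eq:score}
k\Gamma\le\tfrac32(1+\gamma)^3B_2+C(d+L),
\end{equation}
which also holds when $k=0$.

\emph{Error of the rounding.} Let $R$ count the $I_4$-samples that fall under Step~4 and at which $h_m\ne f$. Condition on the multisample, on $I_1,I_2$, and on the order in Step~3. Sort the samples of $I_3\cup I_4$ lexicographically as $x^1,x^2,\dots$, breaking ties by index. Each belongs to $I_3$ independently with probability $\kappa'=\kappa/(1+\kappa)$. Let $\tau^l=\tau_j$, where $j$ counts the $I_3$-samples among the first $l$. Thus $\tau^l$ equals $\tau^{l-1}$ with probability $1-\kappa'$, and is a fresh uniform variable otherwise. Put
\[
E_l=\big\{\tau\in[0,1]:x^l\notin U,\ \ind\{g(x^l)>\tau\}\ne f(x^l)\big\},\qquad J_l=\ind\{\tau^l\in E_l\}.
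\]
The set $E_l$ has length $p_l=\ind\{x^l\notin U\}|g(x^l)-f(x^l)|$. At a point falling under Step~4 we have $\tau^l=\tau_{j(x^l)}$, so $R\le\sum_lJ_l$.

Let $\alpha=\gamma\kappa'/2$. Let $\nu_l$ be the density of $\tau^l$ under the weight $\prod_{l'\le l}(1+\alpha J_{l'})$, and let $K_l=\int_0^1\nu_l$ be the mean of this weight. Then $\nu_0\equiv1$ and
\[
\nu_l=(1+\alpha\ind_{E_l})\big((1-\kappa')\nu_{l-1}+\kappa'K_{l-1}\big).
\]
We have $K_l\ge K_{l-1}$ and $(1+\alpha)(1+\gamma-\gamma\kappa')\le1+\gamma$, so induction gives $\nu_l\le(1+\gamma)K_l$. Integrating the recursion then gives $K_l\le K_{l-1}(1+\alpha(1+\gamma)p_l)$. By Markov's inequality and $\ln(1+\alpha)\ge\alpha/(1+\gamma)$, we get $R\preceq(1+\gamma)\sum_lp_l$.

Given the split, the samples in $I_1\cup I_2$ and their order, the remaining points are i.i.d.\ with law $\Prb$. Also, $|I_3\cup I_4|$ and $k$ are binomial. Proposition~\ref{pr:mult} therefore gives
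\[
\sum_lp_l\preceq|I_3\cup I_4|\,\Gamma,\qquad|I_3\cup I_4|\preceq(1+\kappa)qm,\qquad qm\preceq k.
\]
Given the multisample and $I_1$, the counts $B_2$ and $B_4$ are binomial with a common mean $\bar B$, so $B_2\preceq\bar B\preceq B_4$. We combine these bounds with \eqref{eq:score}, using $\Gamma\le1$, $\kappa\le\gamma$ and $\frac32(1+\gamma)^{11}<\frac74$. Outside nine events in total,
\begin{equation}\label{eq:R}
R\le\tfrac74B_4+C(d+L).
\end{equation}

\emph{Total error.} Let $\mathcal E$ count the $I_4$-samples at which $h_m\ne f$. Let $B$ count the outdated $I_4$-samples, and $W$ all outdated samples. An error in Step~2 at $z$ requires $D_1\le0$ if $z\in U$, and $W_3\ge1$ otherwise. By \eqref{eq:Z} and \eqref{eq:R},
\[
\mathcal E\le R+\sum_zZ_z+2(B-B_4)+\tfrac14B_4\le2B+\sum_zZ_z+C(d+L).
\]
Set $\lambda=\min\{2^{-10},\sqrt{L/(m\mu)}\}$, with $\lambda=2^{-10}$ if $\mu=0$. Given the multisample, the $Z_z$ are independent. By Lemma~\ref{lem:atom} and Markov's inequality, $\sum_zZ_z\le C\lambda W+L/\lambda$ outside one event. Outside four more events, Proposition~\ref{pr:mult} gives
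\begin{align*}
W&\le2m\mu+2L,& B&\le(1+\lambda)qm\mu+2L/\lambda,\\
qm&\le(1+\lambda)|I_4|+2L/\lambda,& |I_4|\,\er f{h_m}&\le(1+\lambda)\mathcal E+2L/\lambda.
\end{align*}
The last inequality holds because, given the split, $h_m$ is independent of the $I_4$-samples. Together these bounds yield
\[
\er f{h_m}\le2\mu+C\lambda\mu+\frac Cm\Big(d+\frac L\lambda\Big).
\]
Substituting $\lambda$ proves the error bound. The formula for $\mopt$ follows from it and Theorem~\ref{thm:lower}(ii).
\end{proof}

\section{Numerical example}\label{sec:num}
The emergency braking study in \cite{VMP} evaluates \eqref{eq:old} with $d=1$, $\delta=10^{-6}$, $\mub=2\%$ and $\underline\mu=0.78\%$. We evaluate \eqref{eq:main} with the same $d$, $\delta$ and $\mub$.
\begin{center}
\begin{tabular}{lrr}
\hline
Certificate&Samples&Certified error\\
\hline
\cite[Theorem~2]{VMP}&$119{,}237$&$9\%$\\
Theorem~\ref{thm:main}&$14{,}100$&$9\%$\\
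Theorem~\ref{thm:main}&$119{,}237$&$4.9\%$\\
\hline
\end{tabular}
\end{center}
The same guarantee for the same hypothesis thus needs less than one eighth of the samples. With the original sample size, the certified error is within one percentage point of the floor $2\mub=4\%$.

\section{Conclusion}\label{sec:conc}
Near the best possible accuracy $2\mub$, the drift of the target and the complexity of its class contribute additively to the sample size. Minimal disagreement has the optimal worst-case order among proper algorithms, and the optimal leading constant among all algorithms. An improper hypothesis attains the optimal order for every class with $d\ge3$. That construction has large constants and we make no claim about its computational efficiency. Finding a practical version remains open, as does closing the factor $1-2\mub$ in Theorem~\ref{thm:fixed}.

\appendix
\section{Proof of Lemma~\ref{lem:loo}}\label{app:loo}
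The first step is Blanc's minimax construction with majorities \cite{Blanc}. The second adapts the localized half-sample argument of \cite{MQZ} to error measured against the target instead of the labels.

Let $F\subseteq\{0,1\}^t$ be the set of labelings that $\HH$ induces on an ordered tuple of $t$ points. In this appendix, subscripts on $f$ and $y$ denote coordinates. Let $F_3$ consist of the coordinatewise majorities of three members of $F$. By Proposition~\ref{pr:std}(b), its VC dimension is at most $Cd$.

\emph{Fitting a subset.} We claim that for each $A\subseteq\{1,\dots,t\}$ and each labeling $y$ of $A$, some $\pi^A$ in the convex hull of $F_3$ satisfies
\begin{equation}\label{eq:fit}
\sum_{i\in A}|\pi_i^A-f_i|\le\frac{11}8\sum_{i\in A}|y_i-f_i|\qquad\text{for all }f\in F.
\end{equation}
The left side is affine in $\pi^A$. By the minimax theorem, it suffices to satisfy \eqref{eq:fit} on average for each distribution of $f$. Take the mean of the majority of three independent draws from that distribution. If $p=\Pr\{f_i\ne y_i\}$, the average loss at coordinate $i$ is
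\[
p+(3p^2-2p^3)(1-2p)\le\tfrac{11}8p,
\]
because $p(1-2p)\le1/8$ and the second term is non-positive for $p\ge1/2$. This proves the claim.

\emph{Leaving one label out.} We seek functions $g_i(y_{-i})\in[0,1]$, where $y_{-i}$ omits coordinate $i$, such that
\begin{equation}\label{eq:cube}
\sum_i|g_i(y_{-i})-f_i|\le\tfrac32\|y-f\|_1+Cd\qquad\text{for all }y\in\{0,1\}^t,\ f\in F.
\end{equation}
By the minimax theorem, it again suffices to achieve this on average for each joint law of $(y,f)$. Let $\rho_i(a)=\Pr\{f_i=a\mid y_{-i}\}$ and $\beta_i=\min\{\rho_i(0),\rho_i(1)\}$. The Bayes rule has average total loss $\beta=\sum_i\E\beta_i$.

Given $(y,f)$, form a random set $D$ by including each $i$ with probability $\beta_i/\rho_i(f_i)$. Then $\Pr\{i\in D,f_i=a\mid y_{-i}\}=\beta_i$ for both values of $a$. Hence $\E|D|=2\beta$, and every $[0,1]$-valued function $\phi$ of $y_{-i}$ satisfies
\[
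\E\big[\ind\{i\in D\}|\phi-f_i|\big]=\E\beta_i.
\]
Let $A$ be an independent uniformly random subset of the coordinates. Put $\omega_i=1$ for $i\notin A$ and $\omega_i=-1$ otherwise. For $i\notin A$, the value $\pi_i^A$ does not depend on $y_i$. Therefore
\begin{align*}
\frac\beta2=\E\sum_{i\in D\setminus A}|\pi_i^A-f_i|
&=\E\sum_{i\in D\cap A}|\pi_i^A-f_i|+\E\sum_{i\in D}\omega_i|\pi_i^A-f_i|\\
&\le\frac{11}{16}\E\|y-f\|_1+C\sqrt{d\beta}.
\end{align*}
The first sum is bounded by \eqref{eq:fit}. The second is affine in $\pi^A$, so it is at most its maximum over $F_3$. To this maximum we applied Proposition~\ref{pr:std}(c), conditionally on $(y,f,D)$, followed by Jensen's inequality. Since $2C\sqrt{d\beta}\le\beta/12+12C^2d$, we obtain $\beta\le\frac32\E\|y-f\|_1+C'd$ for a universal $C'$. This proves \eqref{eq:cube}.

Fix one such rule for each $F$. To define $\varphi(x;S)$, put $x$ and the points of $S$ in uniformly random order, apply the rule for that tuple at the coordinate of $x$, and take the expectation. Averaging \eqref{eq:cube} over the orders proves the lemma.\qed

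\section{Proof of Lemma~\ref{lem:atom}}\label{app:atom}
Write $Z=Z_z$ and let $r$ be the number of samples at $z$, so that $-2r\le Z\le r$. If $w=0$ then $Z=0$, so assume $w\ge1$. For any $\kappa\le1$ we have $q\in[1/4,1/3]$. We first treat $r\ge r_0$, for a large universal $r_0$ independent of $\kappa$, and then choose $\kappa$.

\emph{Case $r\ge r_0$.} We define a centered variable $Y$ and an exceptional event $\mathcal B$.

If $w\le r/4$, let $Y=0$ and $\mathcal B=\{D_1\le0\}$. Since $\E D_1=q(r-2w)\ge r/8$, Hoeffding's inequality gives $\Pr(\mathcal B)\le e^{-r/32}$. Outside $\mathcal B$ we have $Z-Y=-2W_4\le0$. This is at most $-1$ unless $W_4=0$, and $\Pr\{W_4=0\}\le3/4$.

If $w>r/4$, let $Y=D_4-D_1$ and $\mathcal B=\{N_1=0\}\cup\{D_1\ge N_4\}$. Since $\E(D_1-N_4)=-2qw\le-r/8$, Hoeffding's inequality gives $\Pr(\mathcal B)\le(3/4)^r+e^{-r/128}$. Outside $\mathcal B$,
\[
Z-Y=\begin{cases}D_1,&D_1\le0,\\ D_1-N_4,&D_1>0.\end{cases}
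\]
This is non-positive, and it is at most $-1$ unless $D_1=0$. Conditioning on the assignments of all samples but one shows that $\Pr\{D_1=0\}\le3/4$.

In both situations $\Pr(\mathcal B)\le2e^{-r/128}$, we always have $Z-Y\le2r$, and $Z-Y\le0$ outside $\mathcal B$. For large $r_0$ we also have $\Pr\{Z-Y\le-1\}\ge1/8$. Hence, for $\lambda\le2^{-10}$,
\[
\E e^{2\lambda(Z-Y)}-1\le2e^{-r/128}(e^{4\lambda r}-1)-\tfrac18(1-e^{-2\lambda})\le\lambda\big(8re^{-r/256}-\tfrac18\big)\le0,
\]
provided $r_0$ is large enough. The variable $Y$ is either zero or a sum of $r<4w$ independent symmetric terms in $[-1,1]$, so $\E e^{2\lambda Y}\le e^{8\lambda^2w}$. The Cauchy--Schwarz inequality gives $\E e^{\lambda Z}\le e^{4\lambda^2w}$.

\emph{Case $r<r_0$.} Set $\kappa=\min\{1/100,1/(4r_0)\}$. We show that $\E Z\le0$. Condition first on values of $N_1\ge1$ and $N_4$. By exchangeability, $W_1$ and $W_4$ have means $N_1w/r$ and $N_4w/r$. By Markov's inequality, the event $\{D_1\le0\}=\{W_1\ge N_1/2\}$ has probability at most $2w/r$. The conditional mean of $Z$ is thus at most zero.

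Given $N_1=0$, each sample belongs to $I_4$ with probability $q'=q/(1-q)$ and to $I_3$ with probability $\kappa q'$. The conditional mean of $Z$ is then at most $r\kappa q'w-q'w/4\le0$.

Since $Z$ lies in an interval of length $3r_0$, Hoeffding's lemma gives $\E e^{\lambda Z}\le e^{9r_0^2\lambda^2/8}\le e^{C\lambda^2w}$.\qed

\end{document}
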